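\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,array,enumitem,float}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\Ber}{\operatorname{Ber}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcolumntype{L}[1]{>{\raggedright\arraybackslash}p{#1}}

\title{Two-Message and Three-Message Shuffle Summation\\Beyond the Gaussian Regime}
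\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $(\eps,\delta)$-differentially private summation of $n$ numbers in $[0,1]$ in the shuffle model, when all users run the same private-coin randomizer and each sends exactly $m$ messages. For $m=1$ the optimal mean squared error has order $n^{1/3}$. For $m=2$ and $m=3$ the best published bounds have order $n^{1/9}$ and $n^{1/27}$. Put $\ell=\log(1/\delta)$ and $\kappa=\log(2+\min\{\ell,1/\eps\})$. We construct a two-message protocol with error $O(\kappa(\ell/\eps+1/\eps^2))$. This error does not grow with $n$, and as $\eps\to0$ it is smaller than that of the central Gaussian mechanism by an unbounded factor. Conversely, every two-message protocol whose analyzer adds the messages, over the reals or modulo a number at least $n$, has error $\Omega(\ell/\eps+(\log\ell)/\eps^2)$. In this class the optimum is therefore $\Theta(\log(1/\delta))$ for constant $\eps$, and $\Theta(\eps^{-2}\log\log(1/\delta))$ for $\eps\le1/\ell$. A third message removes the dependence on $\delta$: we obtain the error $(2+o(1))/\eps^2$ of the central Laplace mechanism with $\delta=\exp(-n^{1/20})$. Thus exactly two messages are needed for error independent of $n$, and, for additive analyzers, exactly three are needed for central accuracy.
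\end{abstract}

\tableofcontents

\section{Introduction}

In the shuffle model each of $n$ users passes an input $x_i$ through a common local randomizer, which produces $m$ messages from a finite alphabet $\Y$. The analyzer receives the $nm$ messages without their senders. Equivalently, it receives their histogram
\[
        N=(N_y)_{y\in\Y},\qquad \sum_yN_y=nm .
\]
The histogram must be differentially private. The benchmark task is to estimate $\sum_ix_i$ for $x_i\in[0,1]$. Throughout, \emph{error} means worst-case mean squared error. A trusted curator attains error $2/\eps^2$ with Laplace noise, and error of order $\eps^{-2}\log(1/\delta)$ with Gaussian noise.

Shvets \cite{Shvets2026} analyzes the histogram of a fixed full-support channel, with one message or with $m$ independent repetitions. In that regime neighboring experiments are asymptotically Gaussian. Their scale is set by the covariance of the histogram at a fixed dataset, rather than by the covariance of an i.i.d.\ mixture, and for one message the Fisher constant is largest at a unanimous dataset. That paper does not treat growing alphabets or optimal protocols.

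Here the alphabet may grow and the messages of one user may be dependent. We ask how the best achievable error depends on $m$. For fixed privacy parameters the answer is $\Theta(n^{1/3})$ at $m=1$ \cite{BBGN19}. Central accuracy is known once $m$ is at least four and at least of order $\log(1/\delta)/\log n$ \cite{BBGN20,GMPV20}. We show that the whole transition takes place at $m=2$ and $m=3$, and that neither case follows the Gaussian rate.

\subsection{Scope and limitations}

Write $\ell=\log(1/\delta)$. All results concern the range
\begin{equation}\label{eq:range}
        n\ge n_0,\qquad n^{-1/20}\le\eps\le1,\qquad C_0\log(2/\eps)\le\ell\le n^{1/20},
\end{equation}
where $n_0$ and $C_0$ are large absolute constants. Constants and the exponent $1/20$ are not optimized. The protocols use one round, no public randomness and no user identities. The bound on the number of messages holds in every execution. All users follow the protocol, and pure differential privacy is not treated.

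The lower bound is proved for \emph{additive} analyzers (Definition~\ref{def:additive}), with no restriction on the randomizer or the alphabet size. This class contains our protocols and all protocols in Table~\ref{tab:related}. We do not prove the lower bound for arbitrary analyzers. For those we have only the central bound $\Omega(\eps^{-2})$ \cite{Vadhan2017}. Our two-message bounds match for constant $\eps$ and for $\eps\le1/\ell$. In between they differ by a factor $O(\log(2/\eps))$.

\subsection{Main contributions}

\paragraph{Supporting framework.}
Several ingredients are known. Splitting an input into additive shares before shuffling is due to Ishai et al.\ \cite{IKOS06}. Input-independent cover messages, called a privacy blanket, are due to Balle et al.\ \cite{BBGN19}. Binomial noise appears in \cite{DKMMN06,CSUZZ19}, and distributed generation of discrete Laplace noise in \cite{GX17,BBGN20}. Hiding messages by noise that leaves their sum unchanged is due to Ghazi et al.\ \cite{GKMP20,GKMPS21}.

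\paragraph{Geometric identification.}
Suppose the analyzer adds the messages and all inputs are zero. With two messages, accuracy forces each user to send nearly a pair $(y,-y)$. The fixed-composition covariance of $N$ therefore nearly annihilates \emph{every odd function} of the message. This degeneracy is invisible in the covariance of $2n$ independent messages with the same marginal law. Bounded odd functions give statistics with light tails, and these rule out Laplace-type privacy. With three messages one can arrange that essentially only linear functions are annihilated.

\paragraph{New results.}
The first result is a two-message protocol with error
\begin{equation}\label{eq:upper}
        O\!\left(\kappa\Bigl(\frac{\ell}{\eps}+\frac1{\eps^2}\Bigr)\right),
        \qquad \kappa=\log\bigl(2+\min\{\ell,1/\eps\}\bigr)
\end{equation}
(Theorem~\ref{thm:two}). A user encodes its input as the length of a short interval placed at a random position in a long one, and sends the two endpoints. The likelihood ratio of a randomly placed short interval is essentially a small power of the likelihood ratio of the long interval. The long interval can be hidden cheaply, and H\"older's inequality transfers this protection to the short one.

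The second result is the lower bound
\begin{equation}\label{eq:lower}
        \Omega\!\left(\frac{\ell}{\eps}+\frac{\log\ell}{\eps^2}\right)
\end{equation}
for two messages and an additive analyzer (Theorem~\ref{thm:lower}). It holds already for binary inputs, and it uses privacy only for the canonical pair $(0,0,\ldots,0)$, $(1,0,\ldots,0)$.

The third result is a three-message protocol with error $(2+O(n^{-1/20}))/\eps^2$ throughout \eqref{eq:range} (Theorem~\ref{thm:three}).

\subsection{Main theorem dependency map}

The three theorems are logically independent. The two upper bounds share the binomial estimates of Appendix~\ref{app:binomial}.

\begin{table}[H]
\centering\small
\begin{tabular}{@{}L{0.2\textwidth}L{0.3\textwidth}L{0.42\textwidth}@{}}
\toprule
Layer & Result & Use\\
\midrule
Exact algebra & Lemmas~\ref{lem:reduction} and~\ref{lem:lr} & Reduces every background to one binomial experiment with explicit likelihood ratio $L$.\\
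Linearization & Proposition~\ref{prop:linear} & Writes $L$ as a small power of the likelihood ratio of a shift in all coordinates.\\
Two-message privacy & Lemma~\ref{lem:shift}, Theorem~\ref{thm:two} & Hides that shift and proves \eqref{eq:upper}.\\
Odd tests & Lemmas~\ref{lem:normal} and~\ref{lem:test}, Theorem~\ref{thm:lower} & Proves \eqref{eq:lower}.\\
Three messages & Proposition~\ref{prop:transfer}, Theorem~\ref{thm:three} & Hides sum-preserving changes and attains Laplace error.\\
\bottomrule
\end{tabular}
\caption{Logical structure of the paper.}
\end{table}

\subsection{Relation to prior work}

Differential privacy and the Laplace mechanism are from Dwork et al.\ \cite{DMNS06}. The shuffle model was formalized by Cheu et al.\ \cite{CSUZZ19} and Erlingsson et al.\ \cite{EFMRTT19}. Recent sharp analyses of one message include \cite{Shvets2026,ShvetsCounting,TakagiLiew}.

The closest earlier work is that of Balle, Bell, Gasc\'on and Nissim. They proved the one-message rate in \cite{BBGN19}. In \cite{BBGN20} they gave a recursive protocol with error $O(n^{3^{-m}})$ for fixed $m$, $\eps$ and $\delta$. To our knowledge this is the best published bound for two and three messages. They also obtained central accuracy from the split-and-mix protocol of \cite{IKOS06}, as did Ghazi, Manurangsi, Pagh and Velingker \cite{GMPV20}. Split-and-mix provides secure aggregation, for which the number of messages must grow with the security parameter \cite{GMPV20}. Our three-message protocol does not provide secure aggregation, so that bound does not apply to it.

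Ghazi, Kumar, Manurangsi, Pagh and Sinha \cite{GKMPS21} attain nearly the Laplace error with $1+o(1)$ messages per user \emph{in expectation}. The number sent by an individual user is unbounded. Their use of sum-preserving noise at logarithmically many scales is the model for Section~\ref{sec:three}. The new point there is that this noise, the Laplace noise and the input all fit into three messages.

On the converse side, Ghazi et al.\ \cite{GKMP20} show that one-message counting has error $\Omega(\log(1/\delta))$. Exponential moments of the histogram are used for pure-privacy lower bounds in \cite{GGKMPV20}. Lower bounds for analyzers that add their messages appear, for vectors, in Asi et al.\ \cite{AFNNTZ24}. We know of no earlier separation between two and three messages for scalar summation.

\begin{table}[H]
\centering\small
\begin{tabular}{@{}L{0.27\textwidth}L{0.32\textwidth}L{0.33\textwidth}@{}}
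\toprule
Work & Messages per user & Error\\
\midrule
Balle et al.\ \cite{BBGN19} & $1$ & $\Theta_{\eps,\delta}(n^{1/3})$\\
Balle et al.\ \cite{BBGN20} & $2$ & $O_{\eps,\delta}(n^{1/9})$\\
Balle et al.\ \cite{BBGN20} & $3$ & $O_{\eps,\delta}(n^{1/27})$\\
Split-and-mix \cite{BBGN20,GMPV20} & $O(1+\ell/\log n)$, at least $4$ & $O(\eps^{-2})$\\
Ghazi et al.\ \cite{GKMPS21} & unbounded, mean $1+o(1)$ & $O(\eps^{-2})$\\
\midrule
Theorem~\ref{thm:two} & $2$ & $O(\kappa(\ell/\eps+\eps^{-2}))$\\
Theorem~\ref{thm:lower} & $2$, additive analyzer & $\Omega(\ell/\eps+\eps^{-2}\log\ell)$\\
Theorem~\ref{thm:three} & $3$ & $(2+o(1))\eps^{-2}$\\
\bottomrule
\end{tabular}
\caption{Error of real summation by number of messages.}
\label{tab:related}
\end{table}

\subsection{Road map}

Section~\ref{sec:model} fixes notation. Section~\ref{sec:two} defines the two-message protocol and computes its likelihood ratio. Section~\ref{sec:linear} linearizes that ratio and proves privacy. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:three} treats three messages, and Section~\ref{sec:discussion} lists open questions.

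\section{Model, definitions, and privacy curves}\label{sec:model}

An $m$-message protocol consists of a randomizer $W:[0,1]\to\Delta(\Y^m)$ and a real-valued analyzer $F$. Both may depend on $(n,\eps,\delta)$. For $x\in[0,1]^n$, let $T_x$ be the law of the histogram $N$ when the users apply $W$ independently. The error is
\[
        \sup_{x\in[0,1]^n}\E_{T_x}\Bigl(F(N)-\sum_ix_i\Bigr)^2 .
\]
The privacy curve of two laws is $\delta_{Q\Vert P}(\eps)=\sup_E\{Q(E)-e^\eps P(E)\}$. The protocol is $(\eps,\delta)$-private if $\delta_{T_x\Vert T_{x'}}(\eps)\le\delta$ whenever $x$ and $x'$ differ in one coordinate. By symmetry we take this coordinate to be the first. The privacy curve does not increase under post-processing and is jointly convex in $(P,Q)$. In particular, to bound it we may condition on auxiliary randomness.

\begin{definition}[Additive analyzers]\label{def:additive}
An analyzer is additive if there are $\Lambda\ge n$, $c_F\in\R$ and $g:\Y\to\R$ such that, for every histogram $N$,
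\[
        F(N)\equiv c_F+\sum_yg(y)N_y\pmod\Lambda .
\]
Affine functions of the histogram are a special case.
\end{definition}

Logarithms are natural unless a base is shown. The letters $c,C$ and the $O(\cdot)$ notation refer to absolute constants. The constants $C_0$ and $n_0$ in \eqref{eq:range} are chosen last, so we may assume that $\ell$ and $n$ are large. \emph{Rounding} $u\ge0$ means drawing $\lfloor u\rfloor+\Ber(u-\lfloor u\rfloor)$, which has mean $u$ and variance at most $1/4$. The histogram of a single message $y$ is $e_y$.

\section{The two-message protocol and its exact likelihood ratio}\label{sec:two}

\subsection{Protocol and error}

Let $\eta=c_1\eps$, where $c_1$ is a small absolute constant fixed in Theorem~\ref{thm:two}. Constants in bounds expressed through $\eta$ do not depend on $c_1$. Put
\[
\begin{gathered}
        v=\lceil\ell+1/\eta\rceil,\qquad
        q=\bigl\lceil\eta^{-1}\log(2+\min\{\ell,1/\eta\})\bigr\rceil,\qquad K=qv,\\
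        p=\bigl\lfloor\sqrt{n/K}\bigr\rfloor,\qquad M=\lfloor pv/2\rfloor,\qquad \gamma=2K/n .
\end{gathered}
\]
Here $p$ is the number of grid steps per unit of input, $q$ is the length of the long interval, and $v$ is the order of the noise variance per unit length. In the range \eqref{eq:range},
\begin{equation}\label{eq:params}
        \frac1v\le\eta,\quad \frac1q\le\eta,\quad \ell\le v,\quad
        q\le\eta^{-2}\le\delta^{-2},\quad K\le n^{1/8},\quad M\ge\frac{pv}3\ge n^{2/5}.
\end{equation}

\begin{algorithm}[H]
\caption{Two-message randomizer on input $x\in[0,1]$}\label{alg:two}
Choose one of four roles, compute $(a,b)$, and send the tagged messages $(\mathsf a,a)$ and $(\mathsf b,b)$.
\begin{enumerate}[leftmargin=2.2em,itemsep=0.2em]
\item \emph{Regular}, with probability $1-3\gamma$. Round $px$ to $X\in\{0,\ldots,p\}$. Draw $U$ uniformly from $\{1,\ldots,qp\}$ and $\xi\sim\Ber(1/2)$. Set $a=U-\xi$ and $b=U+X$.
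\item \emph{Blanket}, with probability $\gamma$. Draw $b$ uniformly from $\{1,\ldots,(q+1)p\}$ and set $a=\min\{b,qp\}$.
\item \emph{Positive jumper}, with probability $\gamma$. Set $b=qp$. Set $a=0$ with probability $q^{-2}$, and $a=qp$ otherwise.
\item \emph{Negative jumper}, with probability $\gamma$. Set $b=0$. Set $a=qp$ with probability $q^{-2}$, and $a=0$ otherwise.
\end{enumerate}
\end{algorithm}

\begin{lemma}[Two-message error]\label{lem:error}
Algorithm~\ref{alg:two} has an unbiased affine analyzer with error $O(K)$.
\end{lemma}

\begin{proof}
We have $\E(b-a)/p=(1-3\gamma)x+\mu$, where $\mu$ does not depend on $x$. Hence
\[
        F=\frac1{1-3\gamma}\Bigl\{\frac1p\Bigl(\sum_ib_i-\sum_ia_i\Bigr)-n\mu\Bigr\}
\]
is unbiased and affine in $N$. The mean of $((b-a)/p-x)^2$ is at most $p^{-2}$ for a regular user, at most $1$ for a blanket user, and at most $2+2q^2q^{-2}=4$ for a jumper. Thus $\Var F\le(1-3\gamma)^{-2}(n/p^2+9n\gamma)=O(K)$.
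\end{proof}

\subsection{Reduction to a binomial experiment}

Under a reference law $P$, let the following variables be independent:
\[
\begin{gathered}
        b_1,\ldots,b_{K+1}\ \text{uniform on}\ \{1,\ldots,(q+1)p\},\\
        H_1,\ldots,H_{qp}\sim\Bin(M,1/2),\qquad J^+,J^-\sim\Bin(K,q^{-2}).
\end{gathered}
\]
We call them the \emph{state}. The \emph{observation} is
\[
        \mathcal O=\bigl(b_1,\ldots,b_{K+1},\ H+(J^+-J^-)\one\bigr).
\]
For $X\in\{0,\ldots,p\}$ and $\xi\in\{0,1\}$ define the integer intervals
\[
        \B=\{X+1,\ldots,X+qp\},\qquad
        I(b)=\{s:\ b-X-\xi<s\le\min\{b,qp\}\}\quad(b\in\B).
\]
Each $I(b)$ is a subset of $\{1,\ldots,qp\}$ with at most $p+1$ elements. The law $Q_{X,\xi}$ of the state is obtained from $P$ as follows. Choose an index $j$ uniformly, redraw $b_j$ uniformly from $\B$, and increase $H_s$ by one for every $s\in I(b_j)$.

\begin{lemma}[Background reduction]\label{lem:reduction}
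Suppose that, for all $X,\xi,X',\xi'$ and all sets $E$,
\[
        Q_{X,\xi}(\mathcal O\in E)\le e^\eps Q_{X',\xi'}(\mathcal O\in E)+\delta/2 .
\]
Then Algorithm~\ref{alg:two} is $(\eps,\delta)$-private.
\end{lemma}

\begin{proof}
Condition on the roles of all users. If user $1$ is not regular, its messages do not depend on its input. So assume that it is regular, and condition on its pair $(X,\xi)$ under each of the two inputs. Also condition on $(U_i,X_i)$ for every regular user $i\ge2$.

For each $s$, the number of these users with $U_i=s$ has mean at least $0.9pv$. Each of the other three roles has expected size $(n-1)\gamma=2K(1-1/n)$. By Chernoff's bound there are at least $M$ regular users at every $s$ and at least $K$ users in each other role, except with probability
\[
        qp\,e^{-cM}+3e^{-cK}\le\delta/2 .
\]
Here we used $K\ge\ell/\eta$. Keep the first $M$ regular users at each $s$ and the first $K$ users in each other role. Condition on the messages of all remaining users $i\ge2$.

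Let $f_s=e_{(\mathsf a,s-1)}-e_{(\mathsf a,s)}$. Up to a known vector, the kept regular users contribute $\sum_sH_sf_s$, where $H_s$ counts those at $s$ with $\xi_i=1$. Up to a known vector, the kept jumpers contribute $(J^+-J^-)\sum_sf_s$. The value $b$ sent by user $1$ is uniform on $\B$, and its two messages have histogram
\[
        e_{(\mathsf b,b)}+e_{(\mathsf a,\min\{b,qp\})}+\sum_{s\in I(b)}f_s .
\]
The first two terms are the messages of a blanket user with the same $b$. Hence $N$ is a function of $\mathcal O$ under $Q_{X,\xi}$, and this function does not depend on $(X,\xi)$.
\end{proof}

For $0\le h\le M$ put
\begin{equation}\label{eq:rho}
        \rho_+(h)=\frac h{M-h+1},\qquad \rho_-(h)=\frac{M-h}{h+1}.
\end{equation}
These are the ratios $P(H_s\pm1=h)/P(H_s=h)$.

\begin{lemma}[Exact likelihood ratio]\label{lem:lr}
On the support of $P$, the law $Q_{X,\xi}$ has density
\begin{equation}\label{eq:L}
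        L=\frac{q+1}q\cdot\frac1{K+1}\sum_{j=1}^{K+1}\one\{b_j\in\B\}\prod_{s\in I(b_j)}\rho_+(H_s).
\end{equation}
Its mass outside that support is at most $(p+1)2^{-M}$. Moreover $\E_PL^2\le C$.
\end{lemma}

\begin{proof}
Given $j$, redrawing $b_j$ has density $(1+1/q)\one\{b_j\in\B\}$, and increasing $H_s$ has density $\rho_+(H_s)$. Averaging over $j$ gives \eqref{eq:L}. The state leaves the support only if one of the increased coordinates was equal to $M$. By convexity and Lemma~\ref{lem:ratio}, $\E_PL^2\le4(1+13/M)^{p+1}\le C$.
\end{proof}

\section{Linearization and the two-message privacy curve}\label{sec:linear}

Fix $(X,\xi)$, write $Q=Q_{X,\xi}$, and put
\[
        R_\pm=\prod_{s=1}^{qp}\rho_\pm(H_s),\qquad \tau=\frac{X+\xi}{qp}\le\frac2q .
\]
On the support of $P$, the variable $R_\pm$ is the density of the shift $H\mapsto H\pm\one$.

\subsection{The likelihood ratio as a fractional power}

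The ratio \eqref{eq:L} is an average over random positions, as in privacy amplification by random allocation \cite{FS25}. At confidence level $1-\delta$ its fluctuations can be much larger than $\eps$. The next proposition shows that the single variable $R_+$ accounts for them.

\begin{proposition}[Fractional-power linearization]\label{prop:linear}
There is an event $\G$ in the support of $P$, with $P(\G^c)\le\delta^{10}$ and $Q(\G^c)\le\delta^4$, on which $L$ and $R_\pm$ are positive and
\[
        |\log L-\tau\log R_+|\le C\eta,\qquad |\log R_++\log R_-|\le Cq\eta .
\]
\end{proposition}

\begin{proof}
Put
\[
        \sigma_s=\frac4M\Bigl(H_s-\frac M2\Bigr),\qquad
        \theta(b)=\sum_{s\in I(b)}\sigma_s,\qquad
        \bar\theta=\frac1{qp}\sum_{b\in\B}\theta(b).
\]
Under $P$ the $\sigma_s$ are independent and satisfy $\E e^{t\sigma_s}\le e^{2t^2/M}$. That is, they are sub-Gaussian with variance proxy $4/M$. We prove five estimates, each of which fails with $P$-probability at most $\delta^{11}$.

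\emph{Step 1: individual ratios.} By Hoeffding's inequality, $|H_s-M/2|\le M^{2/3}$ for all $s$, except with probability $2qp\exp(-2M^{1/3})$. Lemma~\ref{lem:ratio} then gives $\log\rho_\pm(H_s)=\pm\sigma_s+O(1/M)$. Since $p/M\le3\eta$,
\begin{equation}\label{eq:step1}
        \prod_{s\in I(b)}\rho_+(H_s)=e^{\theta(b)+O(\eta)},\qquad
        \log R_\pm=\pm\sum_s\sigma_s+O(q\eta).
\end{equation}

\emph{Step 2: a uniform bound.} Divide $\{1,\ldots,qp\}$ into $q$ blocks of length $p$. By the maximal form of Hoeffding's inequality, some partial sum within some block exceeds $t$ in absolute value with probability at most
\[
        2q\exp\{-Mt^2/(8p)\}\le2\delta^{-2}\exp(-\ell t^2/24).
\]
Each $I(b)$ meets at most two blocks. Taking $t$ to be a large constant gives $\max_{b\in\B}|\theta(b)|\le C$.

\emph{Step 3: the mean square.} Write $(\theta(b))_{b\in\B}=D\sigma$. The matrix $D$ has entries in $\{0,1\}$, and its row and column sums are at most $p+1$. Hence $\|D\|_{\rm op}\le p+1$ and $\|D\|_{\rm F}^2\le qp(p+1)$. Lemma~\ref{lem:hkz} gives
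\begin{equation}\label{eq:step3}
        \bar\theta^{\,2}\le\frac1{qp}\sum_{b\in\B}\theta(b)^2
        \le\frac{C(qp^2+p^2\ell)}{qpM}
        \le\frac Cv+\frac{C\ell}{qv}\le C\eta .
\end{equation}

\emph{Step 4: the mean.} Every $s>X$ lies in exactly $X+\xi$ of the intervals $I(b)$, and every $s\le X$ lies in at most that many. So $\bar\theta-\tau\sum_s\sigma_s$ is a combination of at most $p$ of the $\sigma_s$, with coefficients at most $2/q$ in absolute value. Its variance proxy is at most $C/(vq^2)$. Therefore
\begin{equation}\label{eq:step4}
        \Bigl|\bar\theta-\tau\sum_s\sigma_s\Bigr|\le\frac Cq\sqrt{\frac\ell v}\le C\eta .
\end{equation}

\emph{Step 5: sampling the positions.} Fix $H$ satisfying Steps 1--4. Let $f(b)=e^{\theta(b)}-1$ for $b\in\B$, and $f(b)=-1$ otherwise. The second case has probability $1/(q+1)\le\eta$. By Step 2 and \eqref{eq:step3},
\[
        |f|\le C,\qquad \E f(b_1)=\bar\theta+O(\eta),\qquad \E f(b_1)^2\le C\eta .
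\]
By Bernstein's inequality the empirical mean of $f(b_1),\ldots,f(b_{K+1})$ is within $C(\sqrt{\eta\ell/K}+\ell/K)\le C\eta$ of its expectation.

Let $\G$ be the event that all five estimates hold. For small $c_1$, equations \eqref{eq:L}--\eqref{eq:step3} and Step 5 give on $\G$
\[
        L=e^{O(\eta)}\{1+\bar\theta+O(\eta)\}=e^{\bar\theta+O(\eta)} .
\]
Together with \eqref{eq:step1}, \eqref{eq:step4} and $\tau q\le2$, this proves both inequalities. Finally, Cauchy--Schwarz and Lemma~\ref{lem:lr} give $Q(\G^c)\le C\delta^5+(p+1)2^{-M}\le\delta^4$.
\end{proof}

\subsection{Hiding a shift in all coordinates}

\begin{lemma}[Full shifts]\label{lem:shift}
There is $\Gamma\ge1$ with $\log(2\Gamma)\le Cq\eta$ such that every event $E$ determined by $\mathcal O$ satisfies
\[
        \E_P[R_\pm\one_E]\le\Gamma P(E)+\delta^4 .
\]
\end{lemma}

\begin{proof}
The left side is at most the probability of $E$ after $H$ is replaced by $H\pm\one$. This replacement has the same effect on $\mathcal O$ as increasing $J^\pm$ by one.

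Put $r=\E J^\pm=v/q$ and $j_*=\lceil8r+4\ell\rceil$. Then $P(J^\pm\ge j_*)\le(er/j_*)^{j_*}\le\delta^4$. Since $q\ge1/\eta$ is large, $j_*\le K/2$. For $1\le j\le j_*$,
\[
        \frac{P(J^\pm=j-1)}{P(J^\pm=j)}=\frac{j(1-q^{-2})}{(K-j+1)q^{-2}}\le\frac{2j_*}r=:\Gamma .
\]
This proves the inequality. With $u=\min\{\ell,1/\eta\}$ we have $\Gamma\le C(1+\ell q/v)\le Cu\log(2+u)$. Hence $\log(2\Gamma)\le C\log(2+u)\le Cq\eta$.
\end{proof}

\begin{theorem}[Two messages]\label{thm:two}
In the range \eqref{eq:range}, Algorithm~\ref{alg:two} is $(\eps,\delta)$-private. It has an unbiased additive analyzer with error at most
\[
        C\log\bigl(2+\min\{\ell,1/\eps\}\bigr)\Bigl(\frac\ell\eps+\frac1{\eps^2}\Bigr).
\]
Each message has $\frac12\log_2n+O(\log\log n)$ bits.
\end{theorem}

\begin{proof}
Let $E$ be determined by $\mathcal O$. Proposition~\ref{prop:linear}, H\"older's inequality and Lemma~\ref{lem:shift} give
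\begin{equation}\label{eq:forward}
\begin{aligned}
        Q(E)&\le\delta^4+e^{C\eta}\,\E_P[R_+^\tau\one_E]\\
        &\le\delta^4+e^{C\eta}P(E)^{1-\tau}\{\Gamma P(E)+\delta^4\}^\tau\\
        &\le\delta^4+e^{C\eta}\Gamma^\tau\{P(E)+\delta^4\}.
\end{aligned}
\end{equation}
Since $\tau\le2/q$, we have $(2\Gamma)^\tau\le e^{C\eta}$.

For the reverse direction suppose $P(E)\ge\delta^2$, and put $E'=E\cap\G$. Then $P(E')\ge(1-\delta^8)P(E)\ge e^{-\eta}P(E)$. On $\G$ we have $R_+^{-1}\le e^{Cq\eta}R_-$, so
\[
        \E_P[R_+^{-1}\one_{E'}]\le2\Gamma e^{Cq\eta}P(E).
\]
H\"older's inequality gives $P(E')^{1+\tau}\le\E_P[R_+^\tau\one_{E'}]\,(\E_P[R_+^{-1}\one_{E'}])^\tau$. Consequently
\[
        Q(E)\ge e^{-C\eta}\,\E_P[R_+^\tau\one_{E'}]\ge e^{-C'\eta}P(E).
\]
Thus $P(E)\le e^{C'\eta}Q(E)+\delta^2$ for every $E$ determined by $\mathcal O$.

The law $P$ does not depend on $(X,\xi)$. Apply \eqref{eq:forward} to $(X,\xi)$ and the reverse bound to $(X',\xi')$. This gives
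\[
        Q_{X,\xi}(E)\le e^{C\eta}Q_{X',\xi'}(E)+C\delta^2 .
\]
Choose $c_1$ so that $C\eta\le\eps$. Since $C\delta^2\le\delta/2$, Lemma~\ref{lem:reduction} proves privacy. Lemma~\ref{lem:error} gives error $O(qv)$, which is the stated bound. The alphabet has size $O(qp)$, and $qp\le\sqrt{nq/v}=O(\sqrt{n\log n})$.
\end{proof}

\section{The two-message lower bound}\label{sec:lower}

\begin{theorem}[Two-message lower bound]\label{thm:lower}
In the range \eqref{eq:range}, every $(\eps,\delta)$-private two-message protocol with an additive analyzer has error at least
\[
        c\Bigl(\frac\ell\eps+\frac{\log\ell}{\eps^2}\Bigr).
\]
This holds even if the inputs are restricted to $\{0,1\}$.
\end{theorem}

Fix such a protocol and let $V_0$ be its error on binary inputs. We may assume $V_0\le\sqrt n$, since the claimed bound is smaller than $\sqrt n$. Applying $g$ to each message is post-processing, so we regard messages as points of the circle $\R/\Lambda\Z$. Let $\langle y\rangle$ be the representative of $y$ in $[-\Lambda/2,\Lambda/2)$, and let $\|y\|=|\langle y\rangle|$. The \emph{sum} of a pair $(y,y')$ is $\langle y+y'\rangle$.

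\subsection{Normalization and exponential tests}

\begin{lemma}[Accuracy of one pair]\label{lem:normal}
After translating all messages by a constant, the sums $Z_0$ and $Z_1$ of the pairs sent on inputs $0$ and $1$ satisfy
\[
        \E Z_0^2\le V/n,\qquad \E(Z_1-1)^2\le V/n,\qquad\text{where }V=CV_0 .
\]
\end{lemma}

\begin{proof}
Let $\chi(y)=e^{2\pi iy/\Lambda}$ and write $\phi_x=\E\chi(Z_x)=|\phi_x|\chi(a_x)$. On a dataset with $k$ ones,
\[
        \E\chi(F-k)=\chi(c_F-k)\,\phi_0^{n-k}\phi_1^k .
\]
This number has real part at least $1-2\pi^2V_0/\Lambda^2$ and lies within $2\pi\sqrt{V_0}/\Lambda$ of $1$. Taking $k=0$ and $k=n$ gives $1-|\phi_x|\le CV_0/(n\Lambda^2)$. Since $1-\cos(2\pi y/\Lambda)\ge8\|y\|^2/\Lambda^2$, it follows that $\E\|Z_x-a_x\|^2\le CV_0/n$.

Put $u=a_1-a_0-1$. Comparing the arguments at $k$ and at $0$ gives $\|ku\|\le C\sqrt{V_0}<\Lambda/4$ for all $k\le n$. By induction $\|ku\|=k\|u\|$, so $\|u\|\le C\sqrt{V_0}/n$. Now subtract $a_0/2$ from every message. The lemma follows because $|z-1|\le2\|z-1\|$ for $z\in[-\Lambda/2,\Lambda/2)$.
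\end{proof}

Let $\mathcal E=\{|Z_1-1|\le1/2\}$. By the lemma,
\begin{equation}\label{eq:good}
        \Pp(\mathcal E^c)+\E[|Z_1|;\mathcal E^c]=O(n^{-1/4}),\qquad 0.9\le\E[Z_1;\mathcal E]\le1.5 .
\end{equation}
Let $S$ be the multiset of messages of $n-1$ users with input $0$. Let $\Pi_0$ and $\Pi_1$ be independent pairs sent on inputs $0$ and $1$. The two outputs of the canonical pair are $S+\Pi_0$ and $S+\Pi_1$.

A real function $\Psi$ of multisets is a \emph{$(\beta,\lambda)$-test} if adding a pair with sum $z$ to any multiset changes $\Psi$ by at most $\min\{\beta,\lambda|z|\}$.

\begin{lemma}[Exponential tests]\label{lem:test}
Let $\Psi$ be a $(\beta,\lambda)$-test.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\log\E\exp\{2(\Psi(S)-\E\Psi(S))\}\le2e^{4\beta}\lambda^2V$.
\item If $e^\beta\lambda\sqrt{V/n}\le\eps/10$ and $\E e^{\Psi(S+\Pi_1)}\ge(1+3\eps)\,\E e^{\Psi(S)}$, then $\ell/4\le\beta+e^{4\beta}\lambda^2V$.
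\end{enumerate}
\end{lemma}

\begin{proof}
(a) Reveal the pairs in $S$ one at a time. Given the past, the Doob martingale increment has the form $\Delta=\psi(\Pi)-\E\psi(\Pi)$. Here $\Pi$ is the new pair and $\psi(\Pi)$ is the conditional mean change of $\Psi$ when $\Pi$ is added to the other pairs. Hence $|\Delta|\le2\beta$, and the conditional variance of $\Delta$ is at most $\lambda^2V/n$. Since $e^u\le1+u+u^2e^{|u|}/2$, the conditional mean of $e^{2\Delta}$ is at most $1+2e^{4\beta}\lambda^2V/n$. Multiply these bounds.

(b) Normalize so that $\E\Psi(S)=0$, and put $\mu=\E e^{\Psi(S)}\ge1$. Then
\[
        e^\eps\,\E e^{\Psi(S+\Pi_0)}\le e^\eps\bigl(1+e^\beta\lambda\E|Z_0|\bigr)\mu\le e^\eps(1+\eps/10)\mu\le(1+2\eps)\mu .
\]
Let $P_x$ be the law of $S+\Pi_x$. The measure $(P_1-e^\eps P_0)_+$ is dominated by $P_1$ and has mass at most $\delta$. Cauchy--Schwarz and (a) therefore give
\[
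        \eps\le\eps\mu\le\E_{P_1}e^\Psi-e^\eps\E_{P_0}e^\Psi
        \le\bigl(\delta\,\E_{P_1}e^{2\Psi}\bigr)^{1/2}
        \le\exp\{-\ell/2+\beta+e^{4\beta}\lambda^2V\}.
\]
The conclusion follows from $\log(1/\eps)\le\ell/4$.
\end{proof}

\subsection{Proof of the lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to prove $V\ge c\ell/\eps$ and $V\ge c\eps^{-2}\log\ell$ separately.

\emph{Step 1: a periodic test gives $V\ge c\ell/\eps$.} Let $\omega_1$ be the multiple of $2\pi/\Lambda$ nearest to $1$. For $\omega\in\{\omega_1,2\omega_1\}$ and $\Pi_1=(y,y')$, choose real lifts with $y+y'=Z_1$ and put
\[
        D_\omega=\sin\omega y+\sin\omega y'=2\sin\frac{\omega Z_1}2\,\cos\frac{\omega(y-y')}2 .
\]
On $\mathcal E$ the sine is at least $0.2$ for both frequencies. Also $\cos^2t+\cos^22t\ge1/4$ for all $t$. Hence $\E D_\omega^2\ge c$ for one of the two frequencies. Choose the sign in $D=\pm D_\omega$ so that $\E D\ge0$. As $|D|\le2$, we have $\E D_+\ge\E|D|/2\ge c/4$. Thus for every $t>0$,
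\[
        \E e^{tD}\ge1+t\,\E D+\tfrac12t^2\,\E D_+^2\ge1+c't^2 .
\]
Take $t=\sqrt{3\eps/c'}$ and $\Psi(S)=\pm t\sum_{y\in S}\sin\omega y$, with the same sign. This is a $(2t,3t)$-test, and $t\le C$. Both hypotheses of Lemma~\ref{lem:test}(b) hold, because $\sqrt{V/n}=O(n^{-1/4})$. We obtain $\ell\le C+C\eps V$. Since $\ell$ is large, $V\ge c\ell/\eps$.

\emph{Step 2: windows.} Step 1 implies the second bound when $\eps$ exceeds a small absolute constant, so assume that it does not. Put $A=\max\{1,\eps^2V\}$. We show that $\ell\le e^{CA}$. Since $\ell$ is large, this forces $\eps^2V=A\ge c\log\ell$.

Let $J=\lceil\eps\Lambda/2\rceil$ and $w=\Lambda/(2J)$. Then $w\le1/\eps$ and $\eps w=1-o(1)$. For $0\le j<J$ define the symmetric window and its primitive
\[
        \mathcal W_j=\{y:\ jw\le\|y\|<(j+1)w\},\qquad
        h_j(y)=\int_0^{\langle y\rangle}\one_{\mathcal W_j}(t)\,dt .
\]
For a pair $(y,y')$ with sum $z$, let
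\[
        d_j=\int_0^z\one_{\mathcal W_j}(t-y')\,dt
\]
be the signed length, inside $\mathcal W_j$, of the short arc from $-y'$ to $y$. The following properties are immediate.
\begin{enumerate}[label=(\roman*)]
\item Every $d_j$ is zero or has the sign of $z$, and $\sum_jd_j=z$. In particular $\sum_jd_j^2\le z^2$.
\item $d_j\equiv h_j(y)+h_j(y')\pmod w$, and this is $0$ modulo $w$ for all but at most two $j$.
\item The function $\bar h_j(y)=h_j(y)-\langle y\rangle/J$ is odd and continuous on the circle. It satisfies $|\bar h_j|\le w$ and $\bar h_j(y)+\bar h_j(y')=d_j-z/J$.
\end{enumerate}
Put $\nu_j=\E[d_j(\Pi_1);\mathcal E]\ge0$. By \eqref{eq:good}, $0.9\le\sum_j\nu_j\le1.5$. Call $j$ \emph{heavy} if $\nu_j\ge1/(C_1A)$ and \emph{light} otherwise, where $C_1$ is fixed in Step 4. Write $\mathcal H$ and $\mathcal L$ for the two index sets. Then $|\mathcal H|\le1.5C_1A$.

\emph{Step 3: the case $\sum_{j\in\mathcal H}\nu_j\ge0.4$.} Take
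\[
        \Psi(S)=10\eps\sum_{y\in S}\sum_{j\in\mathcal H}\bar h_j(y).
\]
By (i) and (iii) this is a $(\beta,10\eps)$-test with $\beta=30C_1A$. If $e^\beta\ge n^{1/20}$, then $\ell\le e^\beta$ and we are done. Otherwise $|\mathcal H|/J=o(1)$ and the first hypothesis of Lemma~\ref{lem:test}(b) holds. Adding $\Pi_1$ changes $\Psi$ by an amount that is independent of $S$ and has mean at least $10\eps(0.4-o(1))\ge3\eps$. So the second hypothesis holds too. We get $\ell/4\le\beta+100Ae^{4\beta}\le e^{CA}$.

\emph{Step 4: the case $\sum_{j\in\mathcal L}\nu_j\ge0.5$.} We now work modulo $w$, so that an arc crossing many windows affects at most two of them. Put $\omega=2\pi/w\ge2\pi\eps$ and
\[
\begin{gathered}
        \vartheta_j(S)=\omega\Bigl\{\sum_{y\in S}h_j(y)-(n-1)\E d_j(\Pi_0)\Bigr\},\\
        \Psi=2\sum_{j\in\mathcal L}\sin\vartheta_j,\qquad
        \Xi=\sum_{j}(1-\cos\vartheta_j).
\end{gathered}
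\]
By (i) and (ii), $\Psi$ is an $(8,2\omega)$-test and $\Xi/2$ is a $(2,\omega/2)$-test. Modulo $2\pi$, the angle $\vartheta_j(S)$ is $\omega$ times a centered sum of $n-1$ independent copies of $d_j(\Pi_0)$. Hence
\[
        \E\,\Xi(S)\le\tfrac12\omega^2n\sum_j\E d_j(\Pi_0)^2\le\tfrac12\omega^2V\le CA .
\]
Let $\widetilde\E$ denote expectation after the law of $S$ is tilted by $e^{\Psi(S)}$. Jensen's inequality, Cauchy--Schwarz and Lemma~\ref{lem:test}(a) give
\[
        \exp\bigl(\widetilde\E\,\Xi/2\bigr)\le\widetilde\E e^{\Xi/2}
        \le\bigl(\E e^{2(\Psi-\E\Psi)}\bigr)^{1/2}\bigl(\E e^\Xi\bigr)^{1/2}\le e^{CA}.
\]
Thus $\widetilde\E\,\Xi\le C_2A$, where $C_2$ does not depend on $\mathcal L$ or on $C_1$. Fix $C_1=10C_2$. Because the indices in $\mathcal L$ are light,
\[
        \sum_{j\in\mathcal L}\nu_j\,\widetilde\E\cos\vartheta_j\ge0.5-\frac{\widetilde\E\,\Xi}{C_1A}\ge0.4 .
\]
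On $\mathcal E$, Taylor's formula and (i) give
\[
        \Psi(S+\Pi_1)-\Psi(S)\ge2\omega\sum_{j\in\mathcal L}d_j(\Pi_1)\cos\vartheta_j(S)-\tfrac94\omega^2 .
\]
On $\mathcal E^c$ the difference is at least $-2\omega|Z_1|$. Its tilted mean is therefore at least $0.8\omega-\frac94\omega^2-o(\omega)$, which is at least $3\eps$ for small $\eps$. Since $e^u\ge1+u$, we obtain $\E e^{\Psi(S+\Pi_1)}\ge(1+3\eps)\E e^{\Psi(S)}$. Lemma~\ref{lem:test}(b) now gives $\ell\le CA$.

The two cases are exhaustive, which completes the proof.
\end{proof}

\section{Three messages and Laplace accuracy}\label{sec:three}

It is enough to treat the smallest $\delta$ in \eqref{eq:range}. In this section put
\[
        \ell=n^{1/20},\quad \zeta=n^{-1/20},\quad p=\lceil\eps n^{21/40}\rceil,\quad
        B=\lceil10p\ell/\eps\rceil,\quad \alpha=e^{-(1-\zeta)\eps/p}.
\]
Then $B=O(n^{23/40})$. Let $\mathcal D$ be the set of powers $2^j\le2B$ with $j\ge0$. Define $u(t)=-3B$ for $t\ge0$ and $u(t)=3B$ for $t<0$.

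\begin{algorithm}[H]
\caption{Three-message randomizer on input $x_i\in[0,1]$}\label{alg:three}
\begin{enumerate}[leftmargin=2.2em,itemsep=0.2em]
\item Round $px_i$ to $X_i$. Draw independent negative binomial variables $G_i^+,G_i^-$ with generating function $\{(1-\alpha)/(1-\alpha s)\}^{1/n}$. Let $w_i$ be $X_i+G_i^+-G_i^-$ clipped to $[-B,B]$.
\item Draw $t\in\{-6B,\ldots,6B\}$, $d\in\mathcal D$ and $\xi\in\{0,1\}$ uniformly and independently. Send the three untagged integers
\[
        t+\xi d,\qquad u(t)+(1-\xi)d,\qquad w_i-t-u(t)-d .
\]
\end{enumerate}
\end{algorithm}

The three messages sum to $w_i$. The first two do not depend on $w_i$. Since $|t+u(t)|\le3B$, the third always lies in $[-6B,6B]$, which is the range of $t$. This is what allows the first two messages to protect the third.

\subsection{Sum-preserving changes}

For $w\in\{-B,\ldots,B\}^n$, let $S_w$ be the histogram law produced by step 2.

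\begin{proposition}[Sum-preserving changes]\label{prop:transfer}
If $w$ and $w'$ have the same sum and differ in at most $2\ell+1$ coordinates, then $\delta_{S_w\Vert S_{w'}}(\zeta\eps/2)\le e^{-2\ell}$.
\end{proposition}

\begin{proof}
Condition on the class $(t,d)$ of every user. There are $O(n^{23/40}\log n)$ equally likely classes. By Chernoff's bound each has at least $M_*=n^{2/5}$ users, except with probability $ne^{-M_*/4}$.

Put $f_{t,d}=e_{t+d}-e_t$. Changing $\xi$ from $0$ to $1$ for a user of class $(t,d)$ adds the vector
\[
        \phi_{t,d}=f_{t,d}-f_{u(t),d}
\]
to the histogram. Thus $N=N^0(w)+\sum_{t,d}H_{t,d}\phi_{t,d}$, where $N^0(w)$ is deterministic and the $H_{t,d}$ are independent symmetric binomial variables with at least $M_*$ trials. By the definition of $u$,
\begin{equation}\label{eq:hub}
        f_{t,d}-f_{3B,d}=
        \begin{cases}\phi_{t,d},&t<0,\\ \phi_{t,d}+\phi_{-3B,d},&t\ge0.\end{cases}
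\end{equation}

Pass from $w$ to $w'$ by at most $2\ell+1$ transfers. Each transfer raises one coordinate by some $D\le2B$ and lowers another by $D$, keeping both between their initial and final values. It moves two third messages by $D$ in opposite directions, inside $[-6B,6B]$. Split both moves into steps according to the binary expansion of $D$. The histogram then changes by a sum of at most $|\mathcal D|$ vectors $f_{t,d}-f_{t',d}$ with $t,t'\in[-6B,6B]$. By \eqref{eq:hub}, each of these is a signed sum of at most four vectors $\phi$. Hence
\[
        N^0(w')-N^0(w)=\sum_{t,d}z_{t,d}\phi_{t,d}
\]
for an integer vector $z$ with $\|z\|_1=O(\ell\log n)$.

The two histograms are therefore the same function of $H$ and of $H+z$. Lemma~\ref{lem:bounded} applies with privacy loss
\[
        C\|z\|_1\sqrt{\ell/M_*}=O(n^{-1/8}\log n)\le n^{-1/10}/2\le\zeta\eps/2 .
\]
The two exceptional probabilities sum to less than $e^{-2\ell}$.
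\end{proof}

\subsection{Privacy and error}

\begin{theorem}[Three messages]\label{thm:three}
For $n\ge n_0$ and $n^{-1/20}\le\eps\le1$, Algorithm~\ref{alg:three} is $(\eps,\exp(-n^{1/20}))$-private. The analyzer that adds all messages and divides by $p$ has error at most
\[
        \frac{2+Cn^{-1/20}}{\eps^2}.
\]
Each message has $\frac{23}{40}\log_2n+O(1)$ bits.
\end{theorem}

\begin{proof}
The totals $G^\pm=\sum_iG_i^\pm$ are independent and satisfy $\Pp(G^\pm\ge j)=\alpha^j$. So $G=G^+-G^-$ has mass proportional to $\alpha^{|j|}$, and $\Pp(G^\pm>B-p)\le e^{-4\ell}$. Also
\[
        \Pp(G_i^\pm\ne0)=1-(1-\alpha)^{1/n}\le\frac1n\log\frac1{1-\alpha}\le\frac{\log n}n .
\]
Let $\G$ be the event that $G^\pm\le B-p$ and at most $2\ell$ of the variables $G_i^\pm$ are nonzero. By Chernoff's bound, $\Pp(\G^c)\le2e^{-2\ell}$.

Let $w^\circ$ have first coordinate $X_1+G$ clipped to $[-B,B]$, and remaining coordinates $X_2,\ldots,X_n$. Put $T_x^\circ=\E S_{w^\circ}$. On $\G$ no clipping occurs in $w$ or $w^\circ$. These two vectors then have the same sum and differ in at most $2\ell+1$ coordinates. By Proposition~\ref{prop:transfer}, both privacy curves between $T_x$ and $T_x^\circ$ are at most $3e^{-2\ell}$ at $\zeta\eps/2$.

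The law $T_x^\circ$ depends on $x_1$ only through $X_1+G$, where $0\le X_1\le p$. Hence $T_x^\circ\le e^{(1-\zeta)\eps}T_{x'}^\circ$ when $x$ and $x'$ differ only in the first coordinate. Chaining the three comparisons gives
\[
        \delta_{T_x\Vert T_{x'}}(\eps)\le3(1+e)e^{-2\ell}\le e^{-\ell}.
\]

Without clipping, the analyzer would output $p^{-1}(\sum_iX_i+G)$. This is unbiased, with variance at most
\[
        \frac n{4p^2}+\frac{2\alpha}{p^2(1-\alpha)^2}\le\frac\zeta{4\eps^2}+\frac2{(1-\zeta)^2\eps^2}.
\]
Clipping changes the output by at most $p^{-1}(G^++G^-)$, and only when $\max\{G^+,G^-\}>B-p$. Since $\E(G^\pm)^4=O(p^4/\eps^4)$, Cauchy--Schwarz bounds the $L^2$ norm of this change by $Ce^{-\ell}/\eps$. The error bound follows. All messages lie in $[-8B,8B]$.
\end{proof}

\section{Discussion}\label{sec:discussion}

For fixed $\eps$ and $\delta=n^{-2}$, the optimal error with an additive analyzer is now determined for every number of messages. It is $n^{1/3}$ up to logarithmic factors for one message \cite{BBGN19}, $\Theta(\log n)$ for two, and $\Theta(1)$ for three or more. Two consequences need no restriction on the analyzer. Two is the least number of messages for which the error at fixed $(\eps,\delta)$ stays bounded as $n$ grows, and three messages attain the central rate.

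In the fixed-alphabet regime of \cite{Shvets2026}, the covariance of the histogram determines the local privacy curve. With two dependent messages the covariance still identifies which statistics are dangerous, but it no longer determines the curve. The jumpers change the variance of the estimate only by a constant factor, yet they reduce the price of a small $\delta$ from $\log(1/\delta)$ to $\log\log(1/\delta)$ when $\eps\le1/\ell$.

Two questions remain open. The first is whether Theorem~\ref{thm:lower} holds for arbitrary analyzers. The second is whether the factor $\log(2/\eps)$ between the two-message bounds is needed when $1/\ell\ll\eps\ll1$.

\appendix

\section{Binomial ratio lemmas}\label{app:binomial}

\begin{lemma}[Ratio estimates]\label{lem:ratio}
Let $H\sim\Bin(M,1/2)$ and define $\rho_\pm$ by \eqref{eq:rho}. For $|h-M/2|\le M/4$,
\[
        \log\rho_\pm(h)=\pm\frac4M\Bigl(h-\frac M2\Bigr)+O\Bigl(\frac1M+\frac{|h-M/2|^3}{M^3}\Bigr).
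\]
Moreover $\E\rho_+(H)^2\le1+13/M$.
\end{lemma}

\begin{proof}
With $u=2h/M-1$ we have $\log\rho_\pm(h)=\pm\log\frac{1+u}{1-u}+O(1/M)$, and $\log\frac{1+u}{1-u}=2u+O(|u|^3)$. This is the first claim.

For the second, put $Y=M-H$. Then
\[
        \E\rho_+(H)^2=\E[\rho_+(H+1);H<M]=\E\Bigl[\frac{M+1}Y-1;\,Y\ge1\Bigr].
\]
For $Y\ge1$ we have $\frac1Y\le\frac1{Y+1}+\frac3{(Y+1)(Y+2)}$. The binomial theorem gives $\E\frac1{Y+1}\le\frac2{M+1}$ and $\E\frac1{(Y+1)(Y+2)}\le\frac4{(M+1)(M+2)}$. The display is therefore at most $1+12/(M+2)+2^{-M}$.
\end{proof}

\begin{lemma}[Bounded shifts]\label{lem:bounded}
Let $H_i\sim\Bin(M_i,1/2)$ be independent, with $M_i\ge M_*\ge144\ell$ and $\ell\ge1$. Let $z$ be an integer vector with $\|z\|_1\le\sqrt{M_*\ell}$. Then both privacy curves between the laws of $H$ and $H+z$ are at most $2\|z\|_1e^{-8\ell}$ at $C\|z\|_1\sqrt{\ell/M_*}$.
\end{lemma}

\begin{proof}
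By Hoeffding's inequality, $|H_i-M_i/2|\le2\sqrt{M_i\ell}$ for every $i$ with $z_i\ne0$, except with probability $2\|z\|_1e^{-8\ell}$. All integers between $H_i$ and $H_i\pm z_i$ are then within $3\sqrt{M_i\ell}\le M_i/4$ of $M_i/2$. By Lemma~\ref{lem:ratio}, each of the $\|z\|_1$ unit steps changes the logarithm of the mass function by at most $C\sqrt{\ell/M_*}$.
\end{proof}

The last lemma is Theorem~2.1 of Hsu, Kakade and Zhang \cite{HKZ12}, with its middle term bounded by the arithmetic--geometric mean inequality.

\begin{lemma}[Sub-Gaussian quadratic forms]\label{lem:hkz}
Suppose that a random vector $\sigma$ satisfies $\E e^{a^\top\sigma}\le e^{s^2\|a\|^2/2}$ for all $a$. For every matrix $D$ and every $t>0$,
\[
        \Pp\bigl\{\|D\sigma\|^2>s^2\bigl(2\|D\|_{\rm F}^2+3t\|D\|_{\rm op}^2\bigr)\bigr\}\le e^{-t}.
\]
\end{lemma}

\end{document}
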